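# The Permutation-Based Kernel Conditional Independence Statistic Is Consistent Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional independence (CI) tests are often applied to time series, but their guarantees usually require independent observations or a mixing rate. We study the statistic of Doran, Muandet, Zhang, and Schölkopf, which compares a sample with an optimally permuted one. They proved it consistent in probability for i.i.d. data, assuming that the distortion of the permutation vanishes. We consider stationary ergodic data under a nonsingularity condition on the conditioning sequence alone. The condition holds for every β-mixing sequence, and for every sequence that has a density given its past. We show that (1) the statistic converges almost surely to its population value, with no mixing, smoothness, or distortion assumption, if the conditioning variable repeats values only at its atoms; (2) this condition on ties is necessary; and (3) no rate of strong mixing can replace nonsingularity.

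## 1 INTRODUCTION

Variables $X$ and $Y$ are *conditionally independent* given $Z$, written $X\perp\!\!\!\perp Y\mid Z$, when their joint law $\mathrm P$ equals $\mathrm P^{\perp}=\mathrm P_{x|z}\mathrm P_{y|z}\mathrm P_z$. Deciding whether this holds is a basic step in causal discovery. For time series, $Y$ is typically a future value, $X$ a candidate cause, and $Z$ a vector of lagged values, so the observations are dependent.

The kernel conditional independence permutation test (KCIPT) of Doran et al. (2014) imitates a sample from $\mathrm P^\perp$. It permutes the $Y$ values in half of the data, using the permutation that moves the $Z$ values least. The two halves are then compared by the maximum mean discrepancy (Gretton et al., 2012). Their Theorem 1 concerns i.i.d. data. It says that if the average distortion tends to zero in probability, then the statistic tends to zero in probability exactly when CI holds. They leave non-i.i.d. data to future work.

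Dependence raises two difficulties. First, the permutation solves a global optimization problem, and the $Z$ sequence may determine every $X$ and $Y$ value. Conditioning on the $Z$ sequence then fixes the permutation but leaves no randomness to average over. Second, the ergodic theorem controls fixed functions of the data, whereas the permutation looks at ever finer scales. Indeed, no density or regression estimator is consistent for all ergodic sequences (Adams and Nobel, 1998; Nobel, 1999).

We prove that the KCIPT statistic is nevertheless strongly consistent on a large class of ergodic sequences. Within that class we give a necessary and sufficient condition for consistency. Apart from joint stationarity and ergodicity, nothing is assumed about $X$ and $Y$.

## 2 CONSISTENCY OF THE TEST STATISTIC

Let $W_t=(X_t,Y_t,Z_t)$, $t\in\mathbb Z$, be strictly stationary, and let $\mathrm P$ be the law of $W_0$. The ranges $\mathcal X,\mathcal Y,\mathcal Z$ are standard Borel spaces. Each of $\mathcal X$ and $\mathcal Y$ has at least two points, which we call $\pm1$.

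The kernels $k_x,k_y,k_z$ are measurable, equal one on the diagonal, and have separable reproducing kernel Hilbert spaces. Write $\phi=\phi_x\otimes\phi_y\otimes\phi_z$ for the feature map of their product. We assume that the product is *characteristic*, meaning that $\mu(\mathrm Q)=\int\phi\,d\mathrm Q$ determines the probability measure $\mathrm Q$. Gaussian kernels on Euclidean spaces qualify. The quantity

$$\Delta(\mathrm P)=\|\mu(\mathrm P)-\mu(\mathrm P^\perp)\|^2$$

is then zero if and only if $X_0\perp\!\!\!\perp Y_0\mid Z_0$.

### 2.1 THE PERMUTATION AND THE STATISTIC

We observe $W_1,\dots,W_{2n}$, with $n\ge2$. To split the sample at random, give the times i.i.d. uniform *labels* in $[0,1]$, independent of the data. Let $H$ consist of the $n$ times with the largest labels, and let $H'$ be the rest.

Put $d(z,z')=\|\phi_z(z)-\phi_z(z')\|$. Let $\pi$ minimize $\sum_{i\in H}d(Z_i,Z_{\pi(i)})$ over the permutations of $H$ without fixed points. If there are several minimizers, take the lexicographically first, with times ordered by label. The KCIPT statistic is

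$$T_n=\Big\|\frac1n\sum_{i\in H'}\phi(X_i,Y_i,Z_i)-\frac1n\sum_{i\in H}\phi(X_i,Y_{\pi(i)},Z_i)\Big\|^2 .$$

We use the following form of Azuma's inequality (see McDiarmid, 1989). If $F$ is a function of a uniform permutation of $s$ objects, and a transposition changes $F$ by at most $c$, then

$$\Pr(|F-\mathrm EF|>x)\le2e^{-x^2/(2sc^2)}.\tag{1}$$

Suppose $W$ is ergodic and $h$ is bounded and measurable. The ergodic theorem, (1), and the Borel–Cantelli lemma give

$$\frac1n\sum_{i\in H}h(W_i)\to \mathrm Eh(W_0)\quad\text{a.s.,}\tag{2}$$

and the same holds for $H'$. It follows that the distortion hypothesis of Doran et al. is always satisfied.

**Proposition 1.** *If $W$ is stationary and ergodic, then $\frac1n\sum_{i\in H}d(Z_i,Z_{\pi(i)})\to0$ almost surely. Moreover, $\frac1n\sum_{i\in H}|h(Z_i)-h(Z_{\pi(i)})|\to0$ almost surely for each bounded measurable $h$.*

*Proof.* The map $\phi_z$ is measurable and injective. So $d\le 2$ is a separable metric, and by the Lusin–Souslin theorem it generates the σ-field of $\mathcal Z$. Choose $K$ disjoint Borel sets of diameter at most $\varepsilon$ and total mass at least $1-\varepsilon$. List $H$ set by set, with the remaining times last, and shift this list cyclically. By (2), the cost is at most $n\varepsilon+2K+2n\varepsilon+o(n)$. This proves the first claim.

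For the second, take a bounded Lipschitz $h'$ with $\mathrm E|h-h'|(Z_0)\le\varepsilon$. The first claim handles $h'$. Since $\pi$ is a bijection, (2) shows that replacing $h$ by $h'$ changes the average by at most $2\varepsilon+o(1)$. □

### 2.2 CONDITIONS ON THE CONDITIONING SEQUENCE

Consider the joint law of the past $(Z_t)_{t\le0}$ and the block $(Z_{g+1},\dots,Z_{g+b})$. Let $\sigma(g,b)$ be the mass of its singular part with respect to the product of the laws of the past and the block.

**Definition 1.** *The sequence $(Z_t)$ is asymptotically nonsingular if $\sup_b\sigma(g,b)\to0$ as $g\to\infty$.*

The absolutely continuous part need not be close to the product law, and its density need not be bounded. The condition therefore does not require dependence to decay. Section 4 gives examples.

Let $\mathcal Z_0$ be the set of points that are not atoms of $\mathrm P_z$.

**Definition 2.** *The sequence $(Z_t)$ has no excess ties if $\Pr(Z_0=Z_t\in\mathcal Z_0)=0$ for every $t\ge1$.*

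Every i.i.d. sequence satisfies both definitions, whether its law is discrete, continuous, or mixed.

### 2.3 MAIN RESULTS

**Theorem 1.** *Let $(Z_t)$ be stationary, ergodic, and asymptotically nonsingular. The following are equivalent.*

*(a) The sequence $(Z_t)$ has no excess ties.*

*(b) For every stationary ergodic $W$ whose third component has the law of $(Z_t)$, we have $T_n\to\Delta(\mathrm P)$ almost surely.*

*(c) For every such $W$, we have $T_n\to0$ in probability if and only if $X_0\perp\!\!\!\perp Y_0\mid Z_0$.*

The full proof is in the supplementary material below. The main step is (a)⇒(b), which rests on the fact that *a restriction of an optimal permutation is again optimal*. Cut $\mathcal Z$ into small cells. Once we name the few points matched across cells, the permutation inside a cell depends only on the points of that cell. Naming those points costs little in a union bound. This gives an exponential deviation bound when the data consist of independent blocks. The bound is symmetric in the blocks, and an entropy argument transfers it to the ergodic sequence.

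One might expect fast mixing to serve in place of nonsingularity. Let $\rho(g)$ be the maximal correlation between square-integrable functions of $(W_t)_{t\le0}$ and of $(W_t)_{t\ge g}$. It dominates the strong mixing coefficient.

**Theorem 2.** *Let $(r_g)_{g\ge1}$ be any positive sequence. There are a compact set $\mathcal Z\subset\ell_2$ and a stationary ergodic $W$ in $\{\pm1\}^2\times\mathcal Z$ such that:*

- *$\rho(g)\le r_g$ for all $g$, and $(Z_t)$ almost surely has no ties;*
- *$X_0,Y_0,Z_0$ are independent;*
- *with Gaussian kernels, $T_n$ does not tend to zero in probability.*

The proof is in Section E of the supplementary material.

## 3 RELATED WORK

For i.i.d. data, distribution-free consistency is known for other statistics. Azadkia and Chatterjee (2021) prove almost sure convergence of a nearest-neighbor coefficient in Euclidean spaces, and Huang, Deb, and Sen (2022) give a kernel version. Sutherland (2026) gives a partition estimate that converges in probability on all standard Borel spaces. Kim et al. (2022) and Chen, Hore, and Barber (2026) analyze local permutation tests, again for independent observations. The i.i.d. case of Theorem 1 is thus its easy part.

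Time-series CI tests obtain null distributions under stronger assumptions. Su and White (2008) use smooth densities and a β-mixing rate. Shi and Shah (2026) use regression rates and quantitative weak dependence. For *unconditional* independence, Diz-Castro, Febrero-Bande, and González-Manteiga (2026) study kernel statistics under ergodicity. We know of no earlier consistency theorem for a matching-based CI statistic that needs neither mixing nor smoothness.

Several ideas in the proofs come from elsewhere. Conditional densities given the past were used for ergodic density estimation by Györfi (1981), and Definition 1 weakens that assumption. Blocking with gaps is classical (see Yu, 1994). Our union bound is in the spirit of sample compression (Littlestone and Warmuth, 1986). Lemma 5 combines Barron's (1985) ergodic theorem with the method of types (Csiszár, 1998), and we claim no novelty for it. Hiding information in fine coordinates of $Z$ is the device of Shah and Peters (2020).

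## 4 EXAMPLES

**Absolutely Regular Sequences.** The mass of the singular part is at most the total variation distance from the product law. Hence $\sigma(g,b)\le\beta(g+1)$, and every β-mixing sequence is asymptotically nonsingular. No rate is needed, and nearby observations may have singular joint laws.

**Sequences With a Density Given the Past.** Let $(V_t)$ be stationary and ergodic in $\mathbb R^q$. Suppose that $V_1$ has a Lebesgue density given $(V_t)_{t\le0}$, and let $Z_t=(V_t,\dots,V_{t-p})$. By iteration, every block $(V_1,\dots,V_m)$ has a density given the past. A law dominated by a product of σ-finite measures is also dominated by the product of its own marginals. Hence $\sigma(p,b)=0$ for all $b$. Also $\Pr(V_0=V_t)=0$, so Theorem 1(b) applies. This covers all ergodic Gaussian sequences with nondegenerate prediction error, including those with long memory.

**Noisy Dynamical Systems.** The previous example includes any stationary ergodic signal observed with independent additive i.i.d. noise that has a density. The signal may be periodic, quasi-periodic, or chaotic. In particular, it may be the coupled Hénon system of Doran et al., started from an ergodic invariant law. Their own experiment appends noise coordinates instead of adding noise, and is not covered.

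**Repeated Readings.** Let $Z_t$ equal $Z_{t-1}$ with probability $1/2$, and otherwise be a fresh uniform variable. This chain is geometrically β-mixing but has excess ties. By Theorem 1, the statistic is inconsistent for some $X$ and $Y$, although the distortion vanishes.

## 5 DISCUSSION

Like the theorem it extends, Theorem 1 concerns the statistic, computed with fixed kernels. It does not validate the bootstrap $p$-values of the KCIPT. Under (a), it does show that the rule "reject when $T_n>\delta$", for fixed $\delta>0$, is almost surely eventually correct under CI and whenever $\Delta(\mathrm P)>\delta$. Some such limitation is unavoidable. Even for i.i.d. data, no test with pointwise asymptotic level below one is consistent against every alternative (Sutherland, 2026).

Theorem 2 shows that asymptotic nonsingularity cannot be omitted. We do not claim that it is necessary for each individual sequence.

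## 6 CONCLUSION

The KCIPT statistic is strongly consistent far outside the i.i.d. setting, and its distortion hypothesis always holds for ergodic data. For an asymptotically nonsingular conditioning sequence, the statistic is consistent for all jointly ergodic $X$ and $Y$ exactly when there are no excess ties.

---

# SUPPLEMENTARY MATERIAL

The implication (b)⇒(c) is immediate. Sections A–D prove (a)⇒(b). Section E proves (c)⇒(a) and Theorem 2.

## A REDUCTION TO A SCALAR SUM

Let $W$ be stationary and ergodic. Let $u$ and $v$ be indicators of Borel subsets of $\mathcal X\times\mathcal Z$ and $\mathcal Y$, respectively. Fix a $[0,1]$-valued version $\bar v(z)$ of $\mathrm E[v(Y_0)\mid Z_0=z]$, and put

$$u_t=u(X_t,Z_t),\qquad v_t=v(Y_t),\qquad e_t=v_t-\bar v(Z_t),\qquad C_n=\sum_{i\in H}u_i\,e_{\pi(i)} .$$

Note that $|e_t|\le1$ and $\mathrm E[e_t\mid Z_t]=0$.

**Lemma 1.** *If $C_n/n\to0$ almost surely for each choice of $u$ and $v$, then $T_n\to\Delta(\mathrm P)$ almost surely.*

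*Proof.* Proposition 1 with $h=\bar v$, together with (2), gives

$$\frac1n\sum_{i\in H}u_iv_{\pi(i)}=\frac1n\sum_{i\in H}u_i\bar v(Z_i)+\frac{C_n}n+o(1)\to\int uv\,d\mathrm P^\perp .\tag{3}$$

Approximate $\phi_x\otimes\phi_z$ and $\phi_y$ within $\varepsilon$ in $L^1(\mathrm P)$ by finitely valued maps of norm at most one. Since $\pi$ is a bijection, (2) shows that this changes the permuted average in $T_n$ by at most $2\varepsilon+o(1)$. It changes $\mu(\mathrm P^\perp)$ by at most $2\varepsilon$, because $\mathrm P^\perp$ and $\mathrm P$ have the same $(X,Z)$ and $Y$ marginals.

For the approximating maps, convergence follows from finitely many instances of (3). Hence the permuted average tends to $\mu(\mathrm P^\perp)$. The same approximation and (2) show that the unpermuted average tends to $\mu(\mathrm P)$. □

**Lemma 2.** *For each atom $a$ of $\mathrm P_z$, the terms of $C_n$ with $Z_i=Z_{\pi(i)}=a$ sum to $o(n)$ almost surely.*

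*Proof.* Let $H_a=\{i\in H:Z_i=a\}$ and $s=|H_a|$. We may assume $s\ge2$. Condition on the data, on $H$, and on the labels up to rearrangement within $H_a$. The sequence of $Z$ values in label order is then fixed, so $\pi$ is fixed as a permutation of ranks. The times in $H_a$ are assigned to their ranks uniformly at random.

Each of the at most $s$ terms has conditional mean

$$\frac{(\sum_{H_a}u_i)(\sum_{H_a}e_i)-\sum_{H_a}u_ie_i}{s(s-1)}.$$

The conditional mean of their sum is therefore at most $2|\sum_{H_a}e_i|+2$ in absolute value. This is $o(n)$ by (2). A transposition changes the sum by at most $8$, so (1) and Borel–Cantelli finish the proof. □

## B INDEPENDENT BLOCKS

**Lemma 3.** *Let $(u_i,\tilde e_i)_{i\in S}$ be $s\ge1$ independent pairs with $|u_i|\le1$, $|\tilde e_i|\le2$, and $\mathrm E\tilde e_i=0$. For $I\subset S$ and a nonrandom injection $\pi':I\to S$ without fixed points,*

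$$\Pr\Big(\Big|\sum_{i\in I}u_i\tilde e_{\pi'(i)}\Big|>x\Big)\le6e^{-x^2/(72s)}.$$

*Proof.* Each arc $i\to\pi'(i)$ shares an endpoint with at most two other arcs. The arcs therefore split into three families of vertex-disjoint arcs. Within a family, the terms are independent, centered, and bounded by $2$. Apply Hoeffding's inequality to each family at level $x/3$. □

For i.i.d. data, Lemmas 1 and 3 already prove (b), by conditioning on all $Z$ values and labels. In that case any tie-breaking rule based on those variables works.

Now fix $\varepsilon>0$ and $b\ge1$. A *block* is an element of $(\mathcal Z\times\{0,1\}^2)^b$, and its $b$ components are its *entries*. Let $\nu$ be the law of $(Z_t,u_t,v_t)_{t=1}^b$. Fix a partition of $\mathcal Z_0$ into $M$ Borel *cells*. A block has a *collision* if two of its $Z$ values lie in the same cell.

Take $N$ blocks and give their $m=Nb$ entries i.i.d. uniform labels. For a cell $A$, let $S_A$ be the set of entries that have $Z$ value in $A$, have label above $1/2$, and belong to a block without collisions.

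For $I,J\subset S_A$ of equal size, let $\pi_{I,J}$ be the lexicographically first minimum-cost bijection $I\to J$ without fixed points. Put

$$\Sigma(I,J)=\sum_{i\in I}u_ie_{\pi_{I,J}(i)},$$

with $\Sigma(I,J)=0$ if no such bijection exists. Call the labeled blocks *balanced* if, for every choice of equal-sized sets $I_A,J_A\subset S_A$,

$$\sum_A|\Sigma(I_A,J_A)|\le3\varepsilon m+17m^{3/4}\Big(\sum_A|S_A\setminus I_A|\Big)^{1/4}.\tag{4}$$

**Lemma 4.** *Suppose that a collision has $\nu$-probability at most $\varepsilon$. There is $c>0$ such that, for all large $N$, i.i.d. blocks with law $\nu$ are balanced with probability at least $1-e^{-cN}$.*

*Proof.* Let $\Lambda$ indicate that a block has no collision. For position $t$ in the block, define

$$c_t=\frac{\mathrm E[e_t\Lambda\mid Z_t]}{\mathrm E[\Lambda\mid Z_t]},$$

with $0/0=0$. Then $|c_t|\le1$. Since $\mathrm E[e_t\mid Z_t]=0$,

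$$\mathrm E[\Lambda|c_t|]=\mathrm E\big|\mathrm E[e_t(1-\Lambda)\mid Z_t]\big|\le\varepsilon .$$

By Hoeffding's inequality over the blocks, the sum of $\Lambda|c_i|$ over all entries is at most $2\varepsilon m$, except with probability $e^{-2\varepsilon^2N}$. Let $\tilde\Sigma$ be defined like $\Sigma$, with $\tilde e_i=e_i-c_i$ in place of $e_i$. It remains to prove (4) for $\tilde\Sigma$, with $\varepsilon m$ in place of $3\varepsilon m$.

Fix one cell $A$. Condition on the labels, on $S_A$, and on the $Z$ values of the entries of $S_A$. This determines every $\pi_{I,J}$ with $I,J\subset S_A$. The conditioning acts on each block separately, and the entries of $S_A$ lie in distinct blocks. So the pairs $(u_i,\tilde e_i)_{i\in S_A}$ are conditionally independent. For a block with an entry of $S_A$ at position $t$, the conditioning reveals exactly the value of $Z_t$ and that $\Lambda=1$. Hence each $\tilde e_i$ is conditionally centered, and Lemma 3 applies.

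Let $s=|S_A|$ and $\delta=\varepsilon^2/(72M)$. The number of pairs $(I,J)$ with $|S_A\setminus I|=k$ is $\binom sk^2\le e^{4\sqrt{sk}}$. Apply Lemma 3 with $x^2=72s(4\sqrt{sk}+\delta m)$, and take a union bound over $k$, $I$, and $J$. Except with probability $6(m+1)e^{-\delta m}$, all pairs satisfy

$$|\tilde\Sigma(I,J)|\le17s^{3/4}|S_A\setminus I|^{1/4}+\sqrt{72\delta sm}.$$

Take a further union bound over the $M$ cells and sum, using $\sum_A|S_A|\le m$. Hölder's inequality bounds the first terms as in (4). By Cauchy–Schwarz, the second terms sum to at most $m\sqrt{72\delta M}=\varepsilon m$. □

## C SYMMETRIC EVENTS UNDER ERGODIC SAMPLING

Let $(\eta_j)$ be stationary and ergodic in a standard Borel space, with marginal law $\nu$. Let $\mathrm P_N$ be the law of $(\eta_1,\dots,\eta_N)$. The divergences $\mathrm{KL}(\mathrm P_N\|\nu^N)$ are superadditive in $N$, so

$$R=\lim_N\tfrac1N\mathrm{KL}(\mathrm P_N\|\nu^N)=\sup_N\tfrac1N\mathrm{KL}(\mathrm P_N\|\nu^N).$$

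Barron's (1985) theorem states that if $R<\infty$, then the densities $f_N=d\mathrm P_N/d\nu^N$ satisfy $\frac1N\log f_N(\eta_1,\dots,\eta_N)\to R$ almost surely.

**Lemma 5.** *Suppose $R<\infty$ and $c>0$. Let $E_N$ be measurable sets, invariant under permutations of the $N$ coordinates, with $\nu^N(E_N)\le e^{-cN}$ for large $N$. Then, almost surely, $(\eta_1,\dots,\eta_N)\in E_N$ for only finitely many $N$.*

*Proof.* For a finitely valued measurable map $q$, let $R^q$ and $f_N^q$ be the rate and densities of the sequence $(q(\eta_j))$. For fixed $N$, the quantized divergences increase to $\mathrm{KL}(\mathrm P_N\|\nu^N)$ along a refining sequence of partitions that generates the σ-field. Interchanging the two suprema, we find $q$ with $R-R^q<c/3$. Barron's theorem, applied to both sequences, shows that almost surely, for large $N$,

$$f_N\le e^{cN/3}f_N^q.\tag{5}$$

The *type* of the word $w=(q(\eta_1),\dots,q(\eta_N))$ is its empirical distribution. If $q$ takes $L$ values, a type $\hat p$ has $\nu^N$-probability at least $(N+1)^{-L}e^{-N\,\mathrm{KL}(\hat p\|\nu\circ q^{-1})}$ (Csiszár, 1998). Call $w$ *typical* if its type has $\nu^N$-probability at least $e^{-cN/3}$. By the ergodic theorem, the observed word is almost surely typical for large $N$.

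By symmetry, $\nu^N(E_N\mid w)$ depends only on the type of $w$. It is therefore at most $e^{-2cN/3}$ for typical $w$. Hence

$$\mathrm P_N\big(E_N,\ (5)\text{ holds},\ w\text{ typical}\big)\le e^{cN/3}\sum_{w\text{ typical}}\mathrm P_N(w)\,\nu^N(E_N\mid w)\le e^{-cN/3}.$$

The Borel–Cantelli lemma completes the proof. □

## D PROOF OF SUFFICIENCY

Assume (a). Fix $u$, $v$, and $\varepsilon\in(0,1)$. Make the following choices in order:

1. a gap $g$ with $\sup_b\sigma(g,b)<\varepsilon$;
2. a block length $b\ge(g+1)/\varepsilon$;
3. a finite partition of $\mathcal Z_0$ for which a collision has $\nu$-probability at most $\varepsilon$;
4. a finite set $\mathcal S$ of atoms such that the other atoms have total mass at most $\varepsilon$.

The third choice is possible by (a). Along refining partitions that separate points, the collision events decrease to a null event.

**Step 1: Blocks.** Let $\tau_0=0$, and let the increments $\tau_j-\tau_{j-1}$, $j\in\mathbb Z$, be i.i.d. uniform on $\{g+b,\,g+b+1\}$, independent of the data and labels. Let $\eta_j$ be the block observed at times $\tau_j-b+1,\dots,\tau_j$. Write $\xi_j$ for its $Z$ part and $\nu_z$ for the law of $\xi_j$.

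The sequence $(\eta_j)$ is stationary with marginal $\nu$, and the random spacing makes it ergodic. Indeed, it is a function of the stationary Markov chain $j\mapsto(W_{\tau_j+t})_{t\in\mathbb Z}$. This chain has transition operator $(U^{g+b}+U^{g+b+1})/2$, where $U$ is the unitary shift on $L^2$. By strict convexity of the norm, a function fixed by this operator is fixed by both powers of $U$. It is then fixed by $U$, so it is constant.

**Step 2: Removing the singular part.** Write $\xi_{<j}=(\xi_{j-1},\xi_{j-2},\dots)$. The pair $(\xi_{<1},\xi_1)$ arises from $(Z_t)_{t\le0}$ and $(Z_{g+1},\dots,Z_{g+b+1})$ by independent randomizations of the two components. This operation preserves product laws and absolute continuity, so the pair has singular mass less than $\varepsilon$. Hence there are $K<\infty$ and a set $G$ of probability above $1-\varepsilon$ on which the law of the pair is at most $K$ times the product of its marginals.

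*Retain* block $j$ if $(\xi_{<j},\xi_j)\in G$. Let $p<\varepsilon$ be the probability that a block is not retained. Let $(\eta_j')$ be i.i.d., independent of everything else, with the law of $\eta_1$ given that it is not retained. Put $\eta^*_j=\eta_j$ for retained blocks and $\eta_j^*=\eta_j'$ otherwise. If $p=0$, simply put $\eta^*=\eta$. The sequence $(\eta_j^*)$ has marginal $\nu$. It is stationary and ergodic, as a factor of the product of an ergodic sequence and an i.i.d. one.

Let $K'=K+1/p$, or $K'=K$ if $p=0$. Given $(\xi_i,\eta_i')_{i<j}$, the $Z$ part $\xi_j^*$ has law at most $K'\nu_z$. The conditioning variables determine $\xi^*_{<j}$, so $(\xi_1^*,\dots,\xi_N^*)$ has law at most $K'^N\nu_z^N$.

Let $\lambda$ be the product of $\nu_z$ and the uniform law on $\{0,1\}^{2b}$. The law $\mathrm P_N^*$ of $(\eta_1^*,\dots,\eta_N^*)$ is then at most $(4^bK')^N\lambda^N$. Therefore

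$$\mathrm{KL}(\mathrm P_N^*\|\nu^N)=\mathrm{KL}(\mathrm P_N^*\|\lambda^N)-N\,\mathrm{KL}(\nu\|\lambda)\le N\log(4^bK'),$$

and Lemma 5 applies to $(\eta_j^*)$.

**Step 3: Transfer.** For $N$ given blocks, let $\Phi_N$ be the probability over the labels that they are not balanced. This is a symmetric function of the blocks. By Lemma 4 and Markov's inequality, $\nu^N(\Phi_N>e^{-cN/2})\le e^{-cN/2}$ for large $N$. Lemma 5 then gives, almost surely,

$$\Phi_N(\eta_1^*,\dots,\eta_N^*)\le e^{-cN/2}\quad\text{for all large }N.$$

Take $N=\max\{j:\tau_j\le2n\}$. This grows linearly in $n$, and $m=Nb\le2n$. Identify the entries of $\eta_1^*,\dots,\eta_N^*$ with their times, and give them the labels of those times. The labels are independent of $(W,\tau,\eta')$. By Borel–Cantelli, conditionally on these variables, the starred blocks are almost surely balanced for all large $n$. From now on, $S_A$ refers to the starred blocks.

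**Step 4: The optimal permutation.** Call a time $t\in\{1,\dots,2n\}$ *bad* if any of the following holds:

- it lies outside blocks $1,\dots,N$;
- its block is not retained;
- its original block has a collision;
- $Z_t$ is an atom outside $\mathcal S$;
- exactly one of "$t\in H$" and "the label of $t$ exceeds $1/2$" is true.

By our choices and the ergodic theorem, each of the first four conditions covers at most $2\varepsilon n+o(n)$ times, almost surely. The last covers $o(n)$ times, by Hoeffding's inequality and Borel–Cantelli. So there are at most $8\varepsilon n+o(n)$ bad times.

Call $i\in H$ *regular* if neither $i$ nor $\pi(i)$ is bad, and $Z_i$ and $Z_{\pi(i)}$ lie in the same cell or equal the same atom of $\mathcal S$. Apply Proposition 1 to the indicators of these finitely many cells and atoms. It shows that at most $16\varepsilon n+o(n)$ members of $H$ are irregular.

Let $I_A$ be the set of regular $i$ with $Z_i\in A$, and let $J_A=\pi(I_A)$. Both sets lie in $S_A$, and on them the starred and original entries agree. Every member of $S_A\setminus I_A$ is either bad or an irregular member of $H$. Hence

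$$\sum_A|S_A\setminus I_A|\le24\varepsilon n+o(n).$$

The restriction of $\pi$ to $I_A$ equals $\pi_{I_A,J_A}$. Otherwise, substituting the latter would give a permutation of $H$ without fixed points that is either cheaper, or equally cheap and lexicographically earlier.

Now split $C_n$ into the terms of Lemma 2 for $a\in\mathcal S$, the sums $\Sigma(I_A,J_A)$, and the remaining terms. All remaining terms have irregular indices. Lemma 2 and (4) give, almost surely,

$$\limsup_n\frac{|C_n|}n\le6\varepsilon+17\cdot2^{3/4}(24\varepsilon)^{1/4}+16\varepsilon .$$

Letting $\varepsilon\to0$ along a sequence and applying Lemma 1 proves (b). □

## E PROOFS OF THE NEGATIVE RESULTS

**Lemma 6.** *Suppose that $X_t,Y_t\in\{\pm1\}$ and $T_n\to0$ in probability. Then $\mathrm E\big[\frac1n\sum_{i\in H}X_iY_{\pi(i)}\big]\to\mathrm E[X_0Y_0]$.*

*Proof.* Let $\mathrm Q_n$ be the expectation of the permuted empirical measure. Its $Z$ marginal is $\mathrm P_z$. So it has a density bounded by one with respect to counting measure on $\{\pm1\}^2$ times $\mathrm P_z$. By Jensen's inequality and $T_n\le4$,

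$$\|\mu(\mathrm Q_n)-\mu(\mathrm P)\|\le\mathrm E\sqrt{T_n}\to0 .$$

Every weak-* limit point of the densities thus defines a probability measure with embedding $\mu(\mathrm P)$, which must be $\mathrm P$. By weak-* compactness, $\int xy\,d\mathrm Q_n\to\int xy\,d\mathrm P$. □

### E.1 NECESSITY OF THE CONDITION ON TIES

Suppose that $p=\Pr(Z_0=Z_t\in\mathcal Z_0)>0$ for some $t\ge1$. We construct a sequence $W$ that violates (c).

**Construction.** Put two distinct times in the same *class* if they have the same $Z$ value and this value lies in $\mathcal Z_0$. Given $(Z_s)$, assign each class an independent variable $\theta$, distributed as the sum of two independent fair signs. Then draw each $(X_s,Y_s)$ independently and uniformly from the sign pairs whose sum is the $\theta$ of its class.

The resulting $W$ is stationary, and $X_0,Y_0,Z_0$ are independent. For $i\ne j$, the conditional mean $\mathrm E[X_iY_j\mid(Z_s)]$ equals $\mathrm E\theta^2/4=1/2$ if $i$ and $j$ share a class, and zero otherwise.

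**Ergodicity.** For any finite partition of $\mathcal Z_0$ into sets $A$, ergodicity of $(Z_s)$ gives

$$\limsup_L\frac1L\sum_{s=1}^L\Pr(Z_0=Z_s\in\mathcal Z_0)\le\sum_A\mathrm P_z(A)^2.$$

The right side can be made arbitrarily small. So the probability that a finite window shares a class with its translate by $s$ tends to zero in Cesàro mean. When no class is shared, the two windows are conditionally independent given the $Z$ sequence. The Cesàro covariances of bounded functions of such windows therefore have the same limits as those of their conditional means. These limits are zero because $(Z_s)$ is ergodic. Hence $W$ is ergodic.

**Tied points are often matched.** Suppose that distinct $i,j\in H$ share a class, and that their predecessors $i^-,j^-$ and successors $i^+,j^+$ under $\pi$ all lie outside it. Replace the four arcs through $i$ and $j$ by $i\to j$, $j\to i$, and one of the pairs

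$$\{i^-\to i^+,\ j^-\to j^+\},\qquad\{i^-\to j^+,\ j^-\to i^+\}.$$

Since $i^-\ne j^-$ and $i^+\ne j^+$, at least one of these pairs has no fixed point. The cost strictly decreases, because a unit vector cannot lie on the segment joining two unit vectors that both differ from it. This contradicts optimality.

So, in a class with $r\ge2$ members in $H$, at least $r-1$ members touch an arc inside the class. The class then contains at least $(r-1)/2\ge r/4$ arcs. The expected number of $i\in H$ for which $i+t$ is also in $H$ and in the same class is $np/2+o(n)$. Therefore

$$\liminf_n\mathrm E\Big[\frac1n\sum_{i\in H}X_iY_{\pi(i)}\Big]\ge\frac12\cdot\frac14\cdot\frac p2>0=\mathrm E[X_0Y_0].$$

By Lemma 6, $T_n$ does not tend to zero in probability, although CI holds. This proves (c)⇒(a) and completes Theorem 1. □

### E.2 PROOF OF THEOREM 2

We may assume that $r_g\le1$ and $r_g\to0$, so that the mixing bound implies ergodicity.

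**Construction.** Let all $X_t$ and $Y_t$ be independent fair signs, and put $\theta_t=X_t+Y_t$. Below we choose increasing sample sizes $n_k$, dimensions $D_k$, and summable weights $w_k>0$. Set

$$\kappa_k=\frac1{8n_k}\min_{g\le2n_k}r_g .$$

For $k\ge1$, $j\le D_k$, and $\theta\in\{-2,0,2\}$, let $(G_t^{k,j,\theta})_t$ be a stationary standard Gaussian sequence. Its covariance is $\kappa_k$ at lags $1,\dots,2n_k$ and zero at larger lags. Such a sequence exists, since its covariance operator is within $4n_k\kappa_k\le1/2$ of the identity. Take these sequences independent of each other and of $(X_t,Y_t)$.

Let $Z_t\in\ell_2$ have coordinates

$$\tfrac12\sqrt{w_k/D_k}\;\operatorname{sign}\big(G_t^{k,j,\theta_t}\big),\qquad k\ge1,\ j\le D_k .$$

Call $k$ the *level* of a coordinate. Then $\|Z_s-Z_t\|^2=\sum_kw_kh_k(s,t)$, where $h_k(s,t)$ is the fraction of level-$k$ coordinates that differ.

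The range of $W_t$ is compact, so the Gaussian product kernel is universal on it, and hence characteristic (Christmann and Steinwart, 2010). Given $(X_0,Y_0)$, the coordinates of $Z_0$ have independent fair signs, so $X_0,Y_0,Z_0$ are independent. For $s\neq t$ and given the $\theta$ values, the coordinates of $Z_s$ and $Z_t$ agree independently, each with probability at most $2/3$. So there are almost surely no ties.

**Mixing.** For one level-$k$ Gaussian sequence, linear functions of the past and future have correlation at most $8n_k\kappa_k$. The correlation is zero across gaps $g>2n_k$. For Gaussian families, maximal correlation equals maximal linear correlation (Kolmogorov and Rozanov, 1960). For a collection of independent sequences, it is the supremum of the individual maximal correlations (the Csáki–Fischer theorem; see Bradley, 2005). Hence $\rho(g)\le r_g$.

**Choice of parameters.** Suppose that $w_k$ and the parameters of all earlier levels are fixed. The *state* of time $t$ consists of $\theta_t$ and the coordinates of $Z_t$ at levels below $k$. The states form a finitely dependent sequence with finitely many values, each of positive probability. Choose $n_k$ so that, for $n=n_k$, every state occurs at least twice in $H$ with probability at least $1-1/k$. On this event, some permutation without fixed points preserves all states.

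Let $p_k=\Pr(G_0^{k,1,0}G_1^{k,1,0}<0)$. This is less than $1/2$, since $\kappa_k>0$. For distinct $s,t\le2n_k$, as $D_k\to\infty$, the fraction $h_k(s,t)$ tends in probability to $p_k$ if $\theta_s=\theta_t$, and to $1/2$ otherwise.

Thus, in the limit $D_k\to\infty$ and $\sum_{l>k}w_l\to0$, times with equal states are at squared distance $w_kp_k$. All other pairs are at squared distance at least $w_kp_k+\gamma_k$, where

$$\gamma_k=\min\Big\{w_k(\tfrac12-p_k),\ \min_{l<k}w_l/D_l\Big\}>0 .$$

The metric $d$ is a continuous, strictly increasing function of the $\ell_2$ distance. We can therefore choose $D_k$ large, and require the later weights to have a small enough sum, so that the following holds with probability at least $1-1/k$. Among permutations of $H$ without fixed points, each one that preserves states is cheaper than each one that does not.

**Conclusion.** For $n=n_k$, with probability at least $1-2/k$, we have $\theta_{\pi(i)}=\theta_i$ for all $i\in H$. Given all $\theta_t$, all $Z_t$, and the labels, the pairs $(X_t,Y_t)$ are independent, and both coordinates have mean $\theta_t/2$. So, along $n=n_k$,

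$$\mathrm E\Big[\frac1n\sum_{i\in H}X_iY_{\pi(i)}\Big]=\mathrm E\Big[\frac1{4n}\sum_{i\in H}\theta_i\theta_{\pi(i)}\Big]\to\frac12\ne0=\mathrm E[X_0Y_0].$$

By Lemma 6, $T_n$ does not tend to zero in probability. □
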